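# A short derivation of the error rate distributions of logistic regression and normal discriminant analysis under class-conditional classification noise

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62H30, 62F12, 62E20

**Keywords:** Label noise; Error rate; Influence function; Central limit theorem

## Abstract

Bi and Jeske (2010) obtained the limiting distributions of the error rates of normal discriminant analysis (NDA) and logistic regression (LR) trained on randomly mislabeled data from two normal populations. We give a short, self-contained proof of both results. To first order, the error rate depends on the training data through one number, the value of the fitted discriminant at a fixed point of the limiting boundary. For each procedure, one Taylor expansion shows that this number is asymptotically a sample mean. No information matrix is inverted, and no theory of misspecified models is needed. The proof also corrects several of the published variance constants.

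## 1. Introduction

Training labels are often wrong, at a rate that depends on the true class. This is known as class-conditional classification noise (CCC-Noise). Its effect on NDA was studied by Lachenbruch [1] and McLachlan [2]. Michalek and Tripathi [3] compared NDA with LR under such errors, as Efron [4] had done for correct labels. The main result of Bi and Jeske [5, Theorems 1 and 2] is that the error rates of both procedures are asymptotically normal under CCC-Noise, with explicit centers and variances.

The proof in [5], the only one known to us, starts from the joint limiting distribution of the estimated parameters. It uses White's theorem [6] twice, with the required matrices evaluated in two appendices. It also uses a theorem of Li and Duan [7] for the direction of the LR slope, and it refers to a thesis [8] for the reduction to canonical form. Here we reverse the order. We first find the one scalar on which the error rate depends, and then expand only that scalar.

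The tools are classical. The canonical form, and the description of a fitted boundary by an offset and a tilt, come from Efron [4]. O'Neill [9] expanded the expected error rate of rules that do not converge to the Bayes rule. Croux and Dehon [10] derived influence functions for linear discriminant rules and their error rates. Asymptotic normality of the NDA score at a fixed point is standard for correct labels; see [11, Theorem 5.3]. For symmetric noise, the limiting boundary is shown to be parallel to the Bayes boundary by Cannings et al. [12] for NDA and by Buna et al. [13] for LR. Hjort [14] treated misspecified LR in general. Our use of concavity to locate the LR estimate follows a familiar pattern; see Fahrmeir and Kaufmann [15] and Hjort and Pollard [16]. The contribution of this paper is the shorter route to the theorems of [5], with the scalar formulas and corrections that it yields.

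Section 2 sets out the model and the two procedures. Section 3 contains the whole proof. Section 4 compares the argument and the constants with those of [5], and Section 5 is a summary.

## 2. The two classifiers under CCC-Noise

Let $P(Y=j)=\pi_j>0$ for $j=0,1$. Given $Y=j$, let $\mathbf X\sim \mathrm{MVN}_p(\boldsymbol\mu_j,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is positive definite and $\boldsymbol\mu_0\ne\boldsymbol\mu_1$. The Bayes rule chooses population 1 when $\alpha+\boldsymbol\beta'\mathbf X>0$, where

$$
\alpha=\log\frac{\pi_1}{\pi_0}-\frac12\left(\boldsymbol\mu_1'\boldsymbol\Sigma^{-1}\boldsymbol\mu_1-\boldsymbol\mu_0'\boldsymbol\Sigma^{-1}\boldsymbol\mu_0\right),\qquad
\boldsymbol\beta=\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_0). \tag{1}
$$

The recorded label $\tilde Y\in\{0,1\}$ satisfies $P(\tilde Y=j\mid Y=j,\mathbf X)=\theta_j$. The training data are $n$ independent copies of $(\mathbf X,\tilde Y)$, and $E_n$ denotes an average over them.

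Both procedures treat $\tilde Y$ as correct. NDA substitutes the normal-theory maximum likelihood estimates into (1), giving $(\hat\alpha,\hat{\boldsymbol\beta})$. These estimates are the group proportions $\hat q_j$, the group means $\hat{\boldsymbol\mu}_j$ and the pooled covariance matrix $\hat{\boldsymbol\Sigma}$. LR takes the maximizer $(\hat s,\hat{\mathbf t})$ of

$$
E_n\,l(\tilde Y,s+\mathbf t'\mathbf X),\qquad l(y,z)=yz-\log(1+e^z). \tag{2}
$$

Either estimate may be defined arbitrarily when it does not exist. That event will have probability tending to zero.

An invertible affine map of $\mathbf X$ only reparametrizes the two likelihoods, apart from a constant Jacobian. It therefore changes no classification and no error rate. Subtract $(\boldsymbol\mu_0+\boldsymbol\mu_1)/2$, multiply by $\boldsymbol\Sigma^{-1/2}$, and apply a suitable orthogonal matrix. We may then assume

$$
\mathbf X\mid Y\sim \mathrm{MVN}_p\big(\Delta(Y-\tfrac12)\mathbf e_1,\ \mathbf I\big),
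$$

where $\mathbf e_1=(1,0,\dots,0)'$ and $\Delta=\{(\boldsymbol\mu_1-\boldsymbol\mu_0)'\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_0)\}^{1/2}$. Write $U=X_1$. The other coordinates of $\mathbf X$ are standard normal and independent of $(U,\tilde Y)$.

We take $\theta_0+\theta_1>1$, so that

$$
\operatorname{Cov}(U,\tilde Y)=\Delta\pi_0\pi_1(\theta_0+\theta_1-1)>0. \tag{3}
$$

Nothing is lost by this. If $\theta_0+\theta_1<1$, replace $\tilde Y$ by $1-\tilde Y$. This replaces $\theta_j$ by $1-\theta_j$, negates both fitted discriminants, and turns each error rate into its complement. If $\theta_0+\theta_1=1$, the limiting slopes vanish and the formulas of [5] are undefined.

## 3. Limiting distribution of the error rate

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. A rule with coefficients $(\tilde\alpha,\tilde{\boldsymbol\beta})$ misclassifies a new observation $(\mathbf X,Y)$ with probability

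$$
\mathrm{ER}(\tilde\alpha,\tilde{\boldsymbol\beta})
=\pi_0\Phi\!\left(\frac{\tilde\alpha-\Delta\tilde\beta_1/2}{\|\tilde{\boldsymbol\beta}\|}\right)
+\pi_1\Phi\!\left(\frac{-\tilde\alpha-\Delta\tilde\beta_1/2}{\|\tilde{\boldsymbol\beta}\|}\right). \tag{4}
$$

For the rule that chooses population 1 when $U>\tau$, the error rate and its derivative are

$$
R(\tau)=\pi_0\Phi(-\tau-\Delta/2)+\pi_1\Phi(\tau-\Delta/2),\qquad
R'(\tau)=\pi_1\phi(\tau-\Delta/2)-\pi_0\phi(\tau+\Delta/2).
$$

The first lemma shows that, near such a rule, only the value of the discriminant at the point $\tau\mathbf e_1$ matters.

**Lemma 1.** *Suppose that $(\tilde\alpha,\tilde{\boldsymbol\beta})=(-B\tau,B\mathbf e_1)+O_p(n^{-1/2})$ for constants $B>0$ and $\tau$, and that*

$$
\tilde\alpha+\tau\tilde\beta_1=E_n\xi+o_p(n^{-1/2}),
$$

*where $\xi=\xi(\mathbf X,\tilde Y)$ has mean zero and finite variance. Then*

$$
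\sqrt n\,[\mathrm{ER}(\tilde\alpha,\tilde{\boldsymbol\beta})-R(\tau)]\xrightarrow{L}N\big(0,\ \{R'(\tau)/B\}^2E\xi^2\big).
$$

**Proof.** The coordinates $\tilde\beta_2,\dots,\tilde\beta_p$ have squares of order $O_p(n^{-1})$, so $\|\tilde{\boldsymbol\beta}\|=\tilde\beta_1+O_p(n^{-1})$. Hence (4) equals $R(-\tilde\alpha/\tilde\beta_1)+O_p(n^{-1})$. Moreover,

$$
-\frac{\tilde\alpha}{\tilde\beta_1}=\tau-\frac{\tilde\alpha+\tau\tilde\beta_1}{\tilde\beta_1}=\tau-\frac{E_n\xi}{B}+o_p(n^{-1/2}).
$$

Expand $R$ at $\tau$ and apply the central limit theorem. □

It remains to find $B$, $\tau$ and $\xi$ for each procedure.

### 3.1. The error rate of NDA

Let $I_j$ be the indicator of $\tilde Y=j$. The probabilities $q_j=P(\tilde Y=j)$ and $r_j=P(Y=1\mid\tilde Y=j)$ are

$$
q_1=1-q_0=\pi_0(1-\theta_0)+\pi_1\theta_1,\qquad r_0=\pi_1(1-\theta_1)/q_0,\qquad r_1=\pi_1\theta_1/q_1.
$$

Put $m_j=E(U\mid\tilde Y=j)=\Delta(r_j-\frac12)$ and $\varepsilon=U-m_{\tilde Y}$. Given $\tilde Y=j$, the residual $\varepsilon$ is a standard normal variable plus $\Delta$ times an independent centered Bernoulli$(r_j)$ variable. With $w_j=r_j(1-r_j)$, its moments $M_{jk}=E(\varepsilon^k\mid\tilde Y=j)$ are therefore

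$$
M_{j2}=1+\Delta^2w_j,\qquad M_{j3}=\Delta^3w_j(1-2r_j),\qquad M_{j4}=3+6\Delta^2w_j+\Delta^4w_j(1-3w_j). \tag{5}
$$

Define $h=E\varepsilon^2=q_0M_{02}+q_1M_{12}$, $\lambda^*=\log(q_1/q_0)$ and

$$
\alpha^*=\lambda^*-\frac{m_1^2-m_0^2}{2h},\qquad
\beta_1^*=\frac{m_1-m_0}{h},\qquad
\tau=-\frac{\alpha^*}{\beta_1^*},\qquad
g_j=\frac{\tau-m_j}{h}.
$$

By (3), $m_1>m_0$, so $\beta_1^*>0$.

**Lemma 2.** *We have $(\hat\alpha,\hat{\boldsymbol\beta})=(\alpha^*,\beta_1^*\mathbf e_1)+O_p(n^{-1/2})$ and $\hat\alpha+\tau\hat\beta_1=E_n\xi_{\rm NDA}+O_p(n^{-1})$, where*

$$
\xi_{\rm NDA}=\frac{I_1}{q_1}(1+g_1\varepsilon)-\frac{I_0}{q_0}(1+g_0\varepsilon)+\lambda^*\left(\frac{\varepsilon^2}{h}-1\right). \tag{6}
$$

**Proof.** The vector $\boldsymbol\eta=\mathbf X-m_{\tilde Y}\mathbf e_1$ has first coordinate $\varepsilon$, mean zero given $\tilde Y$, and covariance matrix $\boldsymbol\Sigma^*=\operatorname{diag}(h,1,\dots,1)$. The estimates are

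$$
\hat q_j=E_nI_j,\qquad
\hat{\boldsymbol\mu}_j=m_j\mathbf e_1+\frac{E_n[I_j\boldsymbol\eta]}{\hat q_j},\qquad
\hat{\boldsymbol\Sigma}=E_n[\boldsymbol\eta\boldsymbol\eta']-\sum_{j}\frac{E_n[I_j\boldsymbol\eta]\,E_n[I_j\boldsymbol\eta]'}{\hat q_j}. \tag{7}
$$

They lie within $O_p(n^{-1/2})$ of $q_j$, $m_j\mathbf e_1$ and $\boldsymbol\Sigma^*$. Since (1) is smooth, the first assertion follows.

Next, $\hat\alpha+\tau\hat\beta_1=D(\hat q_1,\hat{\boldsymbol\mu}_1,\hat{\boldsymbol\Sigma})-D(\hat q_0,\hat{\boldsymbol\mu}_0,\hat{\boldsymbol\Sigma})$, where

$$
D(q,\boldsymbol\mu,\boldsymbol\Sigma)=\log q-\tfrac12(\tau\mathbf e_1-\boldsymbol\mu)'\boldsymbol\Sigma^{-1}(\tau\mathbf e_1-\boldsymbol\mu).
$$

At $(q_j,m_j\mathbf e_1,\boldsymbol\Sigma^*)$ we have $\boldsymbol\Sigma^{-1}(\tau\mathbf e_1-\boldsymbol\mu)=g_j\mathbf e_1$. The value and the differential of $D$ there are thus

$$
D=\log q_j-\tfrac12hg_j^2,\qquad
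\mathrm dD=\frac{\mathrm dq}{q_j}+g_j\,\mathbf e_1'\,\mathrm d\boldsymbol\mu+\tfrac12g_j^2\,\mathrm d\Sigma_{11}.
$$

The two values differ by $\alpha^*+\tau\beta_1^*=0$, so $(g_1^2-g_0^2)/2=\lambda^*/h$. By (7), the increments of $q$, $\mathbf e_1'\boldsymbol\mu$ and $\Sigma_{11}$ are

$$
E_nI_j-q_j,\qquad E_n[I_j\varepsilon]/q_j+O_p(n^{-1}),\qquad E_n\varepsilon^2-h+O_p(n^{-1}).
$$

The Taylor remainders are also $O_p(n^{-1})$. Subtracting the expansion for $j=0$ from that for $j=1$ gives (6). □

**Theorem 1.** *The limiting error rate of NDA is $\mathrm{ER}(\alpha^*,\beta_1^*\mathbf e_1)=R(\tau)$, and*

$$
\sqrt n\,[\mathrm{ER}(\hat\alpha,\hat{\boldsymbol\beta})-\mathrm{ER}(\alpha^*,\beta_1^*\mathbf e_1)]\xrightarrow{L}N(0,\omega_{\rm NDA}^2),
$$

*where $\omega_{\rm NDA}^2=\{R'(\tau)/\beta_1^*\}^2V_{\rm NDA}$ and*

$$
V_{\rm NDA}=\sum_{j=0}^1\frac{1+g_j^2M_{j2}}{q_j}
+\frac{2\lambda^*}{h}\,(M_{12}-M_{02}+g_1M_{13}-g_0M_{03})
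+(\lambda^*)^2\left(\frac{q_0M_{04}+q_1M_{14}}{h^2}-1\right). \tag{8}
$$

**Proof.** Since $I_0I_1=0$ and $E(\varepsilon\mid\tilde Y)=0$, the variable (6) has mean zero and second moment (8). Apply Lemmas 1 and 2. □

### 3.2. The error rate of LR

We first locate the limit. The function $Q(s,t)=E\,l(\tilde Y,s+tU)$ is differentiable and strictly concave on $\mathbb R^2$, and

$$
-Q(s,t)\ \ge\ E\big[\tilde Y(s+tU)^-+(1-\tilde Y)(s+tU)^+\big].
$$

The right side is continuous and positively homogeneous in $(s,t)$. It is positive away from the origin, because $U$ has an everywhere positive density given either value of $\tilde Y$. Hence $Q\to-\infty$ at infinity, and $Q$ has exactly one stationary point $(s^*,t^*)$. With $F(z)=e^z/(1+e^z)$, this point is the solution of

$$
E\rho=E[U\rho]=0,\qquad \rho=\tilde Y-F(s^*+t^*U). \tag{9}
$$

These are Eqs. (13) and (14) of [5], where $t^*$ is written $u^*\Delta$. By (9) and (3), $\operatorname{Cov}\{U,F(s^*+t^*U)\}=\operatorname{Cov}(U,\tilde Y)>0$. A nonincreasing function of $U$ cannot have positive covariance with $U$, so $t^*>0$.

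In this subsection let $\tau=-s^*/t^*$. Put $W=F'(s^*+t^*U)>0$, and let $h_i=E[WU^i]$ and $v_i=E[\rho^2U^i]$ for $i=0,1,2$. Define

$$
k_0=\frac{h_2-\tau h_1}{h_0h_2-h_1^2},\qquad k_1=\frac{\tau h_0-h_1}{h_0h_2-h_1^2}.
$$

The denominator is positive by the Cauchy–Schwarz inequality. These constants are chosen so that

$$
E[W(k_0+k_1U)]=1,\qquad E[W(k_0+k_1U)U]=\tau. \tag{10}
$$

**Lemma 3.** *With probability tending to one, (2) has a unique maximizer. It satisfies $(\hat s,\hat{\mathbf t})=(s^*,t^*\mathbf e_1)+O_p(n^{-1/2})$ and $\hat s+\tau\hat t_1=E_n\xi_{\rm LR}+O_p(n^{-2/3})$, where*

$$
\xi_{\rm LR}=(k_0+k_1U)\rho. \tag{11}
$$

**Proof.** Let $\mathbf Z=(1,\mathbf X')'$ and $\mathbf H=E[W\mathbf Z\mathbf Z']$, which is positive definite. At displacement $\boldsymbol\delta$ from $(s^*,t^*\mathbf e_1)$, the gradient of (2) is

$$
\mathbf S(\boldsymbol\delta)=E_n\big[\{\tilde Y-F(s^*+t^*U+\boldsymbol\delta'\mathbf Z)\}\mathbf Z\big].
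$$

We have $E[\rho\mathbf Z]=\mathbf 0$, by (9) and because $X_2,\dots,X_p$ are centered and independent of $(U,\tilde Y)$. Thus $\mathbf S(\mathbf 0)=E_n[\rho\mathbf Z]=O_p(n^{-1/2})$. Since $|F''|\le1$, Taylor's theorem gives, uniformly on the ball $\|\boldsymbol\delta\|\le n^{-1/3}$,

$$
\|\mathbf S(\boldsymbol\delta)-\mathbf S(\mathbf 0)+\mathbf H\boldsymbol\delta\|
\le\|E_n[W\mathbf Z\mathbf Z']-\mathbf H\|\,\|\boldsymbol\delta\|+\|\boldsymbol\delta\|^2E_n\|\mathbf Z\|^3=O_p(n^{-2/3}). \tag{12}
$$

On the boundary of the ball, $\boldsymbol\delta'\mathbf S(\boldsymbol\delta)=-\boldsymbol\delta'\mathbf H\boldsymbol\delta+O_p(n^{-5/6})$ uniformly, and $\boldsymbol\delta'\mathbf H\boldsymbol\delta$ is at least a positive constant times $n^{-2/3}$. With probability tending to one, the gradient therefore points inward on the whole boundary. The maximum of (2) over the ball is then attained at an interior point $\hat{\boldsymbol\delta}$, where $\mathbf S(\hat{\boldsymbol\delta})=\mathbf 0$. This is the unique global maximizer, because (2) is almost surely strictly concave for $n>p$. Now (12) gives

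$$
\mathbf H\hat{\boldsymbol\delta}=E_n[\rho\mathbf Z]+O_p(n^{-2/3}), \tag{13}
$$

so $\hat{\boldsymbol\delta}=O_p(n^{-1/2})$.

Multiply (13) on the left by $\mathbf k'=(k_0,k_1,0,\dots,0)$. By (10) and the same independence, $\mathbf k'\mathbf H=(1,\tau,0,\dots,0)$. As $s^*+\tau t^*=0$, the left side becomes $\hat s+\tau\hat t_1$. The right side becomes $E_n\xi_{\rm LR}+O_p(n^{-2/3})$. □

**Theorem 2.** *The limiting error rate of LR is $\mathrm{ER}(s^*,t^*\mathbf e_1)=R(\tau)$, and*

$$
\sqrt n\,[\mathrm{ER}(\hat s,\hat{\mathbf t})-\mathrm{ER}(s^*,t^*\mathbf e_1)]\xrightarrow{L}N(0,\omega_{\rm LR}^2),
$$

*where $\omega_{\rm LR}^2=\{R'(\tau)/t^*\}^2V_{\rm LR}$ and*

$$
V_{\rm LR}=k_0^2v_0+2k_0k_1v_1+k_1^2v_2. \tag{14}
$$

**Proof.** The variable (11) has mean zero by (9), and its second moment is (14). Apply Lemmas 1 and 3. □

## 4. Comparison and discussion

Theorems 1 and 2 hold for every fixed dimension and for arbitrary priors and asymmetric noise. They also cover the case in which the limiting rule is the Bayes rule. There $R'(\tau)=0$, and the limit law is the point mass at zero.

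The saving over [5] comes from applying Lemma 1 before computing any variance. For NDA, the earlier proof evaluates two matrices of order $3p+1$, forms their sandwich product, and passes it through two Jacobians. Here the differential of $D$ involves only the first coordinate, and the variance comes from squaring (6). For LR, the matrix $\mathbf H$ is needed in just one direction, and the covariance matrix of the score is never formed. The identity $E[\rho\mathbf Z]=\mathbf 0$ replaces the theorem of Li and Duan. The bound (12) replaces White's theorem and its regularity conditions.

Appendix A shows that our variances are those of [5] after the following corrections. They are written in the notation of that paper, where $a=\pi_0\theta_0$, $b=\pi_1(1-\theta_1)$, $c=\pi_0(1-\theta_0)$ and $d=\pi_1\theta_1$.

1. In $\omega_{22}$, the numerator $ab$ should be $cd$.
2. The signs of $\omega_{13}$ and $\omega_{23}$ should be reversed, and hence so should the sign of the last term of $\kappa_{11}$.
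3. In $\psi_{01}$, the factor $h_1h_0+h_1^2$ should be $h_0h_2+h_1^2$.
4. In the integral defining $v_i$, the last bracket should be squared, as it is in Appendix B of [5].

Items 1, 3 and 4 appear to be misprints. Item 2 comes from the calculation itself. A positively skewed residual makes the sample mean positively correlated with the sample variance, and so negatively correlated with its inverse.

The corrections change the value of the variance. Take $\pi_0=1/2$, $\theta_0=1$, $\theta_1=2/3$ and $\Delta=2$. For NDA, this gives $h=3/2$, $\beta_1^*=1$ and $\tau=1/4+\log2$, so $R'(\tau)\neq0$. Formula (8) gives $V_{\rm NDA}\approx9.28$, whereas the printed constants give about $7.96$. The limiting error rates in [5] are unaffected.

## 5. Summary

Under CCC-Noise, the NDA and LR boundaries converge to hyperplanes parallel to the Bayes boundary. A small tilt of such a hyperplane has only a second-order effect on the error rate, so it suffices to follow the fitted discriminant at one point. Its value there is asymptotically the average of (6) for NDA and of (11) for LR. Both theorems of Bi and Jeske then follow from the univariate central limit theorem.

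## Appendix A. Agreement with the published form of the variances

This appendix only translates notation and is not used in Section 3. In both theorems of [5], the coefficients are $f_0=-R'(\tau)/B$ and $f_{11}=\tau f_0$, with $B=\beta_1^*$ or $B=t^*$. It is therefore enough to check that

$$
V_{\rm NDA}=\kappa_{00}+2\tau\kappa_{01}+\tau^2\kappa_{11},\qquad
V_{\rm LR}=\psi_{00}+2\tau\psi_{01}+\tau^2\psi_{11}.
$$

For NDA, the $\kappa_{ij}$ of [5] are the entries of $\mathbf G(\omega_{ij})_{i,j=0}^3\mathbf G'$, where

$$
\mathbf G=\begin{pmatrix}1&m_0/h&-m_1/h&(m_0^2-m_1^2)/2\\0&-1/h&1/h&m_1-m_0\end{pmatrix}.
$$

Since $(1,\tau)\mathbf G=(1,-g_0,g_1,-h\lambda^*)$, Eq. (6) reads $\xi_{\rm NDA}=(1,\tau)\mathbf G\boldsymbol\zeta$, with

$$
\boldsymbol\zeta=\left(\frac{I_1}{q_1}-\frac{I_0}{q_0},\ \frac{I_0\varepsilon}{q_0},\ \frac{I_1\varepsilon}{q_1},\ \frac{h-\varepsilon^2}{h^2}\right)'.
$$

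The first identity thus holds with $(\omega_{ij})=\operatorname{Cov}(\boldsymbol\zeta)$. The entries of this matrix are $\omega_{01}=\omega_{02}=\omega_{12}=0$ and

$$
\omega_{00}=\frac1{q_0q_1},\qquad \omega_{11}=\frac{M_{02}}{q_0},\qquad \omega_{22}=\frac{M_{12}}{q_1},\qquad \omega_{33}=\frac{E\varepsilon^4-h^2}{h^4},
$$

$$
\omega_{03}=\frac{M_{02}-M_{12}}{h^2},\qquad \omega_{13}=-\frac{M_{03}}{h^2},\qquad \omega_{23}=-\frac{M_{13}}{h^2}.
$$

Substitute $q_0=a+b$, $q_1=c+d$, $r_0=b/q_0$ and $r_1=d/q_1$ into (5). In particular,

$$
E\varepsilon^4=3h^2+\Delta^4\left[\frac{ab^4+a^4b}{(a+b)^4}+\frac{cd^4+c^4d}{(c+d)^4}-3\left(\frac{ab}{a+b}+\frac{cd}{c+d}\right)^2\right].
$$

The resulting entries are those of [5], with corrections 1 and 2.

For LR, collecting powers of $\tau$ in (14) gives

$$
\begin{aligned}
(h_0h_2-h_1^2)^2\,\psi_{00}&=h_2^2v_0-2h_1h_2v_1+h_1^2v_2,\\
(h_0h_2-h_1^2)^2\,\psi_{01}&=-h_1h_2v_0+(h_0h_2+h_1^2)v_1-h_0h_1v_2,\\
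(h_0h_2-h_1^2)^2\,\psi_{11}&=h_1^2v_0-2h_0h_1v_1+h_0^2v_2.
\end{aligned}
$$

Finally, write $F_*=F(s^*+t^*U)$. Conditioning on $U$ gives

$$
v_i=E\left[U^i\left\{\frac{\pi_1\theta_1e^{\Delta U}+\pi_0(1-\theta_0)}{\pi_0+\pi_1e^{\Delta U}}\,(1-2F_*)+F_*^2\right\}\right].
$$

These are the expressions of [5], with corrections 3 and 4.

## References

[1] P.A. Lachenbruch, Discriminant analysis when the initial samples are misclassified, Technometrics 8 (1966) 657–662.

[2] G.J. McLachlan, Asymptotic results for discriminant analysis when the initial samples are misclassified, Technometrics 14 (1972) 415–422.

[3] J.E. Michalek, R.C. Tripathi, The effect of errors in diagnosis and measurement on the estimation of the probability of an event, Journal of the American Statistical Association 75 (1980) 713–721.

[4] B. Efron, The efficiency of logistic regression compared to normal discriminant analysis, Journal of the American Statistical Association 70 (1975) 892–898.

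[5] Y. Bi, D.R. Jeske, The efficiency of logistic regression compared to normal discriminant analysis under class-conditional classification noise, Journal of Multivariate Analysis 101 (2010) 1622–1637.

[6] H. White, Maximum likelihood estimation of misspecified models, Econometrica 50 (1982) 1–25.

[7] K.C. Li, N. Duan, Regression analysis under link violation, Annals of Statistics 17 (1989) 1009–1052.

[8] Y. Bi, Theoretical analysis of classification under CCC-Noise and its application to semi-supervised text classification, Ph.D. Thesis, University of California, Riverside, 2008 (as cited in [5]).

[9] T.J. O'Neill, Error rates of non-Bayes classification rules and the robustness of Fisher's linear discriminant function, Biometrika 79 (1992) 177–184.

[10] C. Croux, C. Dehon, Robust linear discriminant analysis using S-estimators, Canadian Journal of Statistics 29 (2001) 473–493.

[11] L. Feng, High-dimensional data analysis for elliptically symmetric distributions, arXiv:2604.13944, 2026.

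[12] T.I. Cannings, Y. Fan, R.J. Samworth, Classification with imperfect training labels, Biometrika 107 (2020) 311–330.

[13] A. Buna, S.X. Liu, P. Rebeschini, Minimax optimal early-stopped gradient descent for Gaussian mixture classification, arXiv:2608.06250, 2026.

[14] N.L. Hjort, Estimating the logistic regression equation when the model is incorrect, 1990, arXiv:2605.26753.

[15] L. Fahrmeir, H. Kaufmann, Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models, Annals of Statistics 13 (1985) 342–368.

[16] N.L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, 1993, arXiv:1107.3806.
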